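# Stable list recovery of sparse vectors in polynomial time: optimal phase transitions for proportional dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** With fewer than $2k$ linear measurements a $k$-sparse vector need not be determined, but it may still be confined to a short list. We show that this list can be computed efficiently and stably. For each fixed $\epsilon>0$ we design a random $N\times N$ matrix of norm at most one. With high probability, its first $n$ rows have the following property whenever $n\ge(1+1/\ell)k+\epsilon N$ and $\ell\le\lceil1/\epsilon\rceil$. Given any data vector, a decoder using polynomially many arithmetic operations returns at most $\ell$ vectors. The distance from each $k$-sparse vector to this list is at most a constant times its misfit, plus a prescribed tolerance. The constant depends only on $\epsilon$ and is not explicit. When $n/N$ is fixed, the resulting phase transition is $k/n=\ell/(\ell+1)$, which no matrix or decoder can exceed. We deduce results on sparse approximation and on error correction over the reals that hold for every fixed ratio $k/n<1$.

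## 1. Introduction

Compressed sensing seeks a matrix $A$ of size $n\times N$, and a tractable algorithm, which recover every sparse $x$ from $y=Ax+e$ with error proportional to $\|e\|$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\chi^N(k)$ is the set of vectors in $\mathbb R^N$ with at most $k$ nonzeros. The lower and upper restricted isometry constants (RICs) of order $k$ are the least $L$ and $U$ such that
$$(1-L)\|x\|^2\le\|Ax\|^2\le(1+U)\|x\|^2\qquad\text{for all }x\in\chi^N(k).$$
For $n/N\to\delta$ and $k/n\to\rho$, the phase transition of an algorithm is the supremum of the $\rho$ for which such a guarantee holds.

Bah and Tanner [3], building on [5], gave formulae bounding the RICs of Gaussian matrices at the boundary of the $(\delta,\rho)$ square. Two of their conclusions are in sharp contrast. For each fixed $\rho<1$, the quantity $1-L$ stays above a power of $\delta$, so any $\rho n$ columns are stably independent. Yet their sampling theorems for tractable algorithms require $n\ge\gamma k\log(N/n)$, with $\gamma$ between $37$ and $424$. The sharper analysis of $\ell_1$-minimization in [11] gives $\gamma=2e$, and its transition still tends to zero with $\delta$. We ask how much of the range $\rho<1$ a tractable algorithm can use.

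Spatially coupled matrices [10, 18] reach $\rho=1$ for signals drawn from a known distribution, but do not give a guarantee for all signals. Prony's method recovers all signals for $\rho\le1/2$, and Reed–Solomon list decoding was brought to compressed sensing in [21]. The Vandermonde matrices behind these methods are exponentially ill conditioned on clustered supports [19].

Beyond $\rho=1/2$ two sparse vectors can have the same measurements, so a guarantee for all signals must allow a list. We determine the phase transition for every list size, and attain it with a tractable decoder whose noise amplification does not grow with $N$. We know of no earlier decoder with these properties for $1/2\le\rho<1$.

Fix $\epsilon\in(0,1)$. Call a triple of positive integers $(k,n,\ell)$ *admissible* if
$$\ell\le\lceil1/\epsilon\rceil\qquad\text{and}\qquad(1+1/\ell)\,k+\epsilon N\le n\le N.$$
Write $A_n$ for the first $n$ rows of $A$. Theorem 1 gives the substitute for the lower RIC that is needed for lists. For $\ell=1$, part (b) is a bound on the lower RIC of order $2k$.

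**Theorem 1 (List isometry bounds).** *There is $c=c(\epsilon)>0$ such that, for all large $N$, the random $N\times N$ matrix $A$ of Section 3.1 has the following properties with probability at least $1-e^{-cN}$. Its norm is at most one, and:*

*(a) $\|A_nx\|\ge c\|x\|$ whenever $x$ has at most $n-\epsilon N$ nonzeros.*

*(b) If $(k,n,\ell)$ is admissible, then among any $\ell+1$ distinct vectors of $\chi^N(k)$ there are two, $x\ne x'$, with $\|A_n(x-x')\|\ge c\|x-x'\|$.*

Theorem 2 is the main result. Running time counts arithmetic operations and comparisons of real numbers. The decoder knows the ingredients from which $A$ is built, but not the noise level.

**Theorem 2 (Stable list recovery).** *There are $C=C(\epsilon)$ and a deterministic decoder such that, for all large $N$, with probability at least $1-e^{-cN}$ the same matrix $A$ has the following property. Given an admissible $(k,n,\ell)$, any $y\in\mathbb R^n$ and an integer $P\ge1$, the decoder uses at most $CPN^{O(1)}$ operations and returns at most $\ell$ vectors $\hat x_i\in\chi^N(k)$ such that*
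$$\min_i\|x-\hat x_i\|\le C\big(\|y-A_nx\|+2^{-P}\|y\|\big)\qquad\text{for all }x\in\chi^N(k).\tag{1}$$
*The exponent of $N$ in the running time is an absolute constant.*

Since $\|A\|\le1$, inequality (1) extends to all $x\in\mathbb R^N$ after adding $(C+1)\operatorname{dist}(x,\chi^N(k))$ to its right side.

The proof draws on list decoding over finite fields. There, folded codes reach capacity [13], and the optimal list size is governed by the generalized Singleton bound [7, 9, 23]. We use the expander construction of Alon, Edmonds and Luby [1], whose list decoding up to capacity was established in [15, 24]. As in [24], we choose among local lists by enumerating a bounded number of approximate global solutions.

These results do not apply directly, for two reasons. Folded codes count errors in large blocks of coordinates, whereas $k$ nonzeros may meet $k$ different blocks. Also, finite field arithmetic has no small errors, whereas here the signal may exceed the noise by any factor. We meet the first difficulty with a graded change of basis in each block. After it, a block with $s$ nonzeros behaves like a short list of patterns with about $s$ erasures. This holds only to a fixed relative accuracy, so the decoder works through the scales one at a time. A small Gaussian perturbation of the matrix yields Theorem 1, which stops the list from growing between scales.

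### 1.1 Compressed sensing sampling theorems

Corollary 3 states the results as a phase transition.

**Corollary 3.** *Fix $\ell\ge1$, and let $n/N\to\delta\in(0,1)$ and $k/n\to\rho$. If $\rho<\ell/(\ell+1)$, there are $n\times N$ matrices of norm at most one and a polynomial time decoder satisfying (1), with at most $\ell$ outputs and $C=C(\delta,\rho,\ell)$. If $\rho>\ell/(\ell+1)$, no matrix and decoder achieve this, whatever the running time.*

In Corollaries 4–6 we assume
$$k\le n-2\epsilon N,\qquad \ell=\lceil1/\epsilon\rceil,$$
which makes $(k,n,\ell)$ admissible, and we assume that $A$ satisfies Theorems 1 and 2. Let $\hat x$ be the output with the smallest misfit $\|y-A_n\hat x\|$. All constants depend only on $\epsilon$.

Sparse approximation is NP-hard for general matrices [20]. For $A_n$ it can be solved up to a constant factor for every right hand side, with no increase in sparsity.

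**Corollary 4.** *For every $y\in\mathbb R^n$, the vector $\hat x\in\chi^N(k)$ satisfies*
$$\|y-A_n\hat x\|\le C\Big(\min_{x\in\chi^N(k)}\|y-A_nx\|+2^{-P}\|y\|\Big).$$

The list is needed only for exceptional amplitudes. The support and the noise may be adversarial.

**Corollary 5.** *Let $S$ be any set of at most $k$ indices, and let $x$ have independent standard Gaussian entries on $S$ and zeros elsewhere. With probability at least $1-e^{-cN}$ over $x$, for every $e$ and $y=A_nx+e$,*
$$\|x-\hat x\|\le C(\|e\|+2^{-P}\|y\|).$$

The last consequence concerns error correction over the reals, in the setting of Candès and Tao [8]. A code of any fixed rate $R$ can be stably list decoded from any fixed fraction of gross errors below $1-R$.

**Corollary 6.** *Let $E:\mathbb R^{N-n}\to\ker A_n$ be a linear isometric embedding. From $v=Eu+x+e$, with arbitrary $u$, $e$ and $x\in\chi^N(k)$, one can compute in polynomial time at most $\ell$ vectors $\hat u_i$ with*
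$$\min_i\|u-\hat u_i\|\le C(\|e\|+2^{-P}\|v\|).$$

Section 2 discusses sharpness and proves the corollaries. Section 3 proves the theorems.

## 2. Sharpness of main results

### 2.1 The threshold and the constants

The ratio $\ell/(\ell+1)$ cannot be increased. This is the generalized Singleton bound [23], whose proof over the reals is short.

**Proposition 7.** *If $n<N$ and $k\ge\frac{\ell}{\ell+1}(n+1)$, then every $n\times N$ matrix maps some $\ell+1$ distinct $k$-sparse vectors to the same point.*

*Proof.* Take a nonzero kernel vector $g$ supported in a set of $n+1$ indices. Divide that set into parts $I_0,\dots,I_\ell$ of sizes as equal as possible, and put $x_i=\sum_{j}(j-i)g_{I_j}$. The $x_i$ differ by nonzero multiples of $g$. Each has at most $n+1-|I_i|\le\lceil\ell(n+1)/(\ell+1)\rceil\le k$ nonzeros. ∎

Our results have three limitations. They concern proportional dimensions, since $\epsilon$ is fixed. The matrices are designed, and we claim nothing about decoding from matrices with i.i.d. Gaussian entries. Finally, the constants come from generic choices and a compactness argument, so we give no formula for them and do not propose the decoder for practical use. It remains open here whether the noise amplification can be made polynomial in $1/\delta$, as the Gaussian bounds of [3] are.

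### 2.2 Proof of compressed sensing corollaries

We use the following consequence of bounding a Gaussian density by its maximum. If $g$ is a Gaussian vector with any mean, and its covariance has $d$ eigenvalues at least $s^2$, then
$$\operatorname{Prob}\big(\|g\|\le ts\sqrt d\big)\le(\sqrt e\,t)^d.\tag{2}$$

*Proof of Corollary 3.* For the first claim, apply Theorem 2 with $\epsilon<\min\{1/\ell,\ \delta(1-(1+1/\ell)\rho)\}$. The second follows from Proposition 7 by letting $P\to\infty$. ∎

*Proof of Corollary 4.* Apply (1) to a minimizer and use $\|A_n\|\le1$. ∎

*Proof of Corollary 5.* By Corollary 4, $\|A_n(x-\hat x)\|\le C(\|e\|+2^{-P}\|y\|)$. It therefore suffices to show that, with the stated probability,
$$\|x-x'\|\le C\|A_n(x-x')\|\qquad\text{for all }x'\in\chi^N(k).\tag{3}$$
Let $S'$ be the support of $x'$ and let $d=\lfloor\epsilon N\rfloor$. If $|S\setminus S'|\le d$, then (3) is Theorem 1(a).

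Otherwise, let $\Pi$ be the projection onto the orthogonal complement of the columns of $A_n$ indexed by $S'$. By Theorem 1(a), the restriction of $\Pi A_n$ to any $d$ coordinates of $S\setminus S'$ has all singular values at least $c$. By (2), for a small $\tau=\tau(\epsilon)$ we have $\|\Pi A_nx\|\ge\tau\sqrt N$ except with probability $4^{-N}$. Take a union bound over $S'$. Also, $\|x\|\le2\sqrt N$ except with exponentially small probability.

On these events $\|x\|\le(2/\tau)\|A_n(x-x')\|$. Moreover, $c\|x'\|\le\|A_nx'\|\le\|A_n(x-x')\|+\|x\|$. Together these give (3). ∎

*Proof of Corollary 6.* Decode $y=A_nv=A_nx+A_ne$ and put $\hat u_i=E^T(v-\hat x_i)$. Then $\|u-\hat u_i\|\le\|x-\hat x_i\|+\|e\|$. ∎

## 3. Proofs of Theorems 1 and 2

### 3.1 The matrix

The constants are chosen in the order in which they appear, and all depend only on $\epsilon$.

**Layers.** Put $T=\lceil16/\epsilon\rceil$. By the standard Gaussian RIC bounds (see [5] or [12, Ch. 9]), there is $\eta\in(0,1)$ with the following property. An $(N/T)\times N$ matrix with independent $\mathcal N(0,T/N)$ entries has both RICs of order $3\lfloor\eta N\rfloor$ at most $1/4$, except with exponentially small probability. Define
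$$K=\frac{8T}{\eta},\quad\Lambda(p)=(pT)^{pT},\quad p_*=T\Lambda(1),\quad\Lambda_*=\Lambda(p_*),\quad\omega=\frac{\sqrt\eta}{4Tp_*\sqrt{\Lambda_*}},\quad\lambda=\frac{\omega^2}{32}.$$

**The graph.** For every square $m$ there is an explicit $8$-regular multigraph on $m$ vertices whose nontrivial eigenvalues are at most $5\sqrt2$ in modulus [14, Theorem 8.2]. A fixed power of its adjacency matrix defines a $\Delta$-regular bipartite multigraph with $m$ left and $m$ right vertices. We choose the power so that the biadjacency matrix divided by $\Delta$, denoted $W$, satisfies
$$\|W-m^{-1}\mathbf 1\mathbf 1^T\|\le\lambda.\tag{4}$$
The degree $\Delta$ does not depend on $m$. Put $b=T\Delta$.

We may assume that $N=mb$. Otherwise, construct the matrix for the next integer $N'$ of this form and keep its upper left $N\times N$ corner. Signals are padded with zeros and outputs are truncated, which does not increase their distance to a signal. Put $n_0=m\Delta=N'/T$. Since $N'\le2N$ for large $N$, we have $8n_0\le\epsilon N$. Writing $N$ for $N'$ from now on, it suffices to treat
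$$\ell\le T,\qquad(1+1/\ell)k+8n_0\le n\le N,\tag{5}$$
and to prove Theorem 1(a) for vectors with at most $n-n_0$ nonzeros.

Divide $z\in\mathbb R^N$ into blocks $z_v\in\mathbb R^b$, one for each right vertex $v$. Divide each block into $T$ consecutive *layers* of $\Delta$ coordinates. Attach the $i$th coordinate of each layer to the $i$th edge at $v$, so that each edge carries $T$ coordinates. A left vertex $u$ collects the $b$ coordinates on its edges into a vector $z^{(u)}\in\mathbb R^b$.

**The local matrix.** For a $b\times b$ matrix $H$, write $H_h$ for its first $h$ rows. Given $g\in\mathbb R^h$, finite sets $L_1,\dots,L_b\subset\mathbb R$ and $\nu\ge0$, let
$$\mathcal S_\nu=\big\{\xi\in\mathbb R^b:\ \|H_h\xi-g\|_\infty\le\nu,\ \ \operatorname{dist}(\xi_j,L_j)\le\nu\text{ for all but at most }h-\Delta\text{ indices }j\big\}.$$

**Lemma 8.** *There are an invertible rational matrix $H$ with $\|H\|\le1$ and a constant $C_0\ge1$ such that the following hold for $\Delta\le h\le b$ and $\nu>0$.*

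*(i) If $\|H_h\xi\|_\infty\le\nu$, and $|\xi_j|\le\nu$ for all but at most $h$ indices, then $\|\xi\|\le C_0\nu$.*

*(ii) Let $p\in\{1,p_*\}$ and $|L_j|\le p$ for all $j$. With a bounded number of operations one can find at most $\Lambda(p)$ points of $\mathcal S_\nu$ such that every point of $\mathcal S_\nu$ is within $C_0\nu$ of one of them.*

*Proof.* **Part 1: choice of $H$.** We require that all $h\times h$ minors of every $H_h$ are nonzero, which gives (i).

Next consider the linear spaces $\mathcal W$ of $b\times r$ matrices, $1\le r\le b$, defined by requiring certain entries to vanish and certain entries in the same row to be equal. There are finitely many. We require that, if $\dim\mathcal W<rh$, then $H_hY\neq0$ for all $Y\in\mathcal W$ of rank $r$. The matrices $H_h$ violating this form a semialgebraic set of dimension at most $\dim\mathcal W+h(b-r)<hb$, so they are nowhere dense. Hence a rational $H$ meets all our requirements, and we scale it to have norm at most one.

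**Part 2: the bound $|\mathcal S_0|\le\Lambda(p)$.** Suppose $\xi^0,\dots,\xi^r\in\mathcal S_0$ are affinely independent, with $r\ge1$. Let $d_j$ be the number of distinct values among $\xi^0_j,\dots,\xi^r_j$. The matrix with columns $\xi^i-\xi^0$ has rank $r$ and is annihilated by $H_h$. It lies in a space $\mathcal W$ of dimension
$$\sum_j(d_j-1)\le(p-1)b+(r+1)(h-\Delta).$$
This dimension must be at least $rh$. Therefore $(r+1)\Delta\le pb$, and the affine hull of $\mathcal S_0$ has dimension less than $pT$.

We now use a counting argument from [17]. We claim that an $r$-dimensional affine subspace $\mathcal E$ of $\{\xi:H_h\xi=g\}$ contains at most $(pT)^r$ points of $\mathcal S_0$. This is clear for $r=0$. For $r\ge1$, the condition on minors shows that more than $h$ coordinates are nonconstant on $\mathcal E$. Each point of $\mathcal S_0\cap\mathcal E$ has $\xi_j\in L_j$ for at least $\Delta$ of these coordinates. Each of the at most $pb$ choices of such a coordinate and a value in $L_j$ cuts out a subspace of dimension $r-1$. Since $pb/\Delta=pT$, the claim follows by induction.

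**Part 3: stability.** Take $\Lambda(p)+1$ points of $\mathcal S_\nu$. For each, record which coordinates are close to which list entries. The points, the vector $g$ and the list entries then jointly satisfy a homogeneous linear system up to error $\nu$. Only finitely many systems can occur, so an exact solution lies within $C\nu$, where $C$ depends only on $H$. By Part 2, applied to the perturbed $g$ and lists, two of the points of that solution coincide. Thus two of the original points are within $2C\nu$ of each other.

Finally, $\mathcal S_\nu$ is a union of boundedly many polytopes, each of diameter $O(\nu)$ by (i). Choose a point in each nonempty polytope, and keep a maximal subset with pairwise distances greater than $2C\nu$. This proves (ii) after enlarging $C_0$. ∎

**Assembly.** Put
$$\theta=(256\,T\,C_0^3K)^{-1}.$$
Let $\Phi_0$ be $H$ with the rows in layer $t$ multiplied by $\theta^t$, for $t=1,\dots,T$. Let $\Phi$ be block diagonal, acting as $\Phi_0$ on every block. Then $\|\Phi\|\le1$, and its least singular value $\phi>0$ does not depend on $N$.

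Let $F$ (of size $n_0\times N$) and $G$ (of size $N\times N$) be independent, with independent $\mathcal N(0,1/N)$ entries. Define an $N\times N$ matrix $B^0$ as follows. Its first $n_0$ rows are $F$. For $i=1,\dots,b-\Delta$ in turn, the next $m$ rows are the functionals $z\mapsto(Hz^{(u)})_i$, one for each left vertex $u$. Set
$$B=B^0+\tfrac{\theta}{4}G,\qquad A=B\Phi.$$

Except with exponentially small probability, $\|F\|\le3$, $\|G\|\le3$, and $\sqrt T\,F$ has the RIC bounds stated above. We work on this event, on which $\|B\|\le5$ and $\|A\|\le5$. The matrix in Theorems 1 and 2 is $A/5$. We omit this factor below, as it changes only the constants.

### 3.2 Theorem 1

The first step is a quantitative form of the subspace design property of a random code.

**Lemma 9.** *There is $c_1=c_1(\epsilon)>0$ such that the following holds except with exponentially small probability. Let $n_0\le n\le N$ and $1\le r\le T$. Let $V_1,\dots,V_N$ be subspaces of $\mathbb R^r$, at most $2^{T+1}$ of them distinct, with*
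$$\sum_j\dim V_j\le r(n-n_0).$$
*If $Y\in\mathbb R^{N\times r}$ has its $j$th row in $V_j$ for all $j$, and has singular values in $[1/2,2]$, then $\|A_nY\|_F\ge c_1$.*

*Proof.* Fix $n$, $r$ and a small $\tau$, and put $q=2^{T+1}$. The family of all such $Y$ has a $\tau$-net in Frobenius norm, contained in the family, of size at most
$$q^N(C/\tau)^{qr^2+r(n-n_0)},\qquad C=C(T).$$
Indeed, there are $q^N$ ways to assign the rows to $q$ subspaces. Each subspace can be replaced by a member of a net of size $(C/\tau)^{r^2}$ in its Grassmannian. After projecting the rows onto these subspaces, $Y$ lies in a ball of radius $2\sqrt r$ in a linear space of dimension at most $r(n-n_0)$. We cover this ball, and choose one representative from each part of the resulting cover of the family.

Fix $Y$ in the net and condition on $F$. Then $A_nY$ is a Gaussian vector in $\mathbb R^{nr}$ whose covariance is at least $(\theta\phi/8)^2/N$ times the identity. Since $N/n\le T$, inequality (2) gives
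$$\operatorname{Prob}(\|A_nY\|_F\le6\tau)\le(C'\tau)^{nr}.$$
The union bound over the net is at most $(C'')^N\tau^{rn_0-qr^2}$, where $C'$ and $C''$ depend only on $\epsilon$. Since $n_0=N/T$, this is at most $e^{-N}$ for a suitable fixed $\tau$ and all large $N$. Sum over $n$ and $r$. As $\|A\|\le5$, the conclusion holds with $c_1=\tau$. ∎

Taking $r=1$ proves Theorem 1(a).

For part (b), put $\kappa=N-n+n_0$. For a finite set $\mathcal P\subset\mathbb R^N$, let $Z_j$ be the set of its members whose $j$th coordinate is zero. We follow the partition argument of Chen and Zhang [9]. Since a difference of two vectors may be only approximately in the kernel, we apply it to a limiting configuration.

**Lemma 10.** *Suppose $\|A\|\le5$ and the conclusion of Lemma 9 holds. There is $c_2=c_2(\epsilon)>0$ with the following property. If $2\le|\mathcal P|\le T+1$ and $\operatorname{diam}(A_n\mathcal P)\le c_2\operatorname{diam}(\mathcal P)$, then $\mathcal P$ has a partition into nonempty parts $\mathcal P_0,\dots,\mathcal P_r$, with $r\ge1$, such that*
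$$\sum_{j=1}^N\big(\#\{a:\mathcal P_a\cap Z_j\ne\emptyset\}-1\big)_+\le r\kappa.\tag{6}$$

*Proof.* Suppose not. Then there is a sequence of counterexamples, possibly of varying dimensions but with the same $T$ and $c_1$, in which $\operatorname{diam}\mathcal P=1$ and $\operatorname{diam}(A_n\mathcal P)\to0$. Pass to a subsequence on which $\mathcal P=\{x_0,\dots,x_p\}$ has fixed size, and identify its members with their indices. Let $X$ have columns $x_i-x_0$.

On a further subsequence, $X^TX\to Q^TQ$, where $Q$ has $r$ rows, rank $r\ge1$, and columns $q_0=0,q_1,\dots,q_p$. Some of the $q_i$ may coincide. With $Q^+$ the pseudoinverse, put $Y=XQ^+$. Then
$$Y^TY\to I_r,\qquad\|X-YQ\|_F\to0,\qquad\|A_nY\|_F\to0.$$

Let $V_j$ be the orthogonal complement in $\mathbb R^r$ of $\{q_i-q_{i'}:i,i'\in Z_j\}$. At most $2^{T+1}$ of these subspaces are distinct. For $i,i'\in Z_j$, the inner product of the $j$th row of $Y$ with $q_i-q_{i'}$ equals the $j$th entry of
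$$Y(q_i-q_{i'})-(x_i-x_{i'}),$$
and this vector tends to zero in norm. Consequently, projecting the $j$th row of $Y$ onto $V_j$ for every $j$ changes $Y$ by $o(1)$ in Frobenius norm. Lemma 9 now forces $\sum_j\dim V_j>r(n-n_0)$ for all late terms of the sequence. Equivalently,
$$\sum_j(r-\dim V_j)<r\kappa.\tag{7}$$

Choose $r+1$ affinely independent points among the $q_i$. Let $\mathcal E_a$ be the affine hull of the first $a+1$ of them, and let $\mathcal E_{-1}=\emptyset$. Put $\mathcal P_a=\{x_i:q_i\in\mathcal E_a\setminus\mathcal E_{a-1}\}$. Points $q_i$ taken from distinct parts are affinely independent. Hence $Z_j$ meets at most $r-\dim V_j+1$ parts. So (7) gives (6), a contradiction. ∎

*Proof of Theorem 1(b).* Suppose $\mathcal P$ consists of $\ell+1$ distinct $k$-sparse vectors, and $\|A_n(x-x')\|<c_2\|x-x'\|$ for every pair. Then Lemma 10 applies to every subset $\mathcal Q\subseteq\mathcal P$ with at least two members. We claim that every nonempty subset satisfies
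$$\sum_j(|Z_j\cap\mathcal Q|-1)_+\le(|\mathcal Q|-1)\kappa.\tag{8}$$
This is trivial for singletons. For a larger set, take the partition $\mathcal Q_0,\dots,\mathcal Q_r$ from Lemma 10 and use the identity
$$(|Z_j\cap\mathcal Q|-1)_+=\sum_a(|Z_j\cap\mathcal Q_a|-1)_++\big(\#\{a:\mathcal Q_a\cap Z_j\neq\emptyset\}-1\big)_+.$$
Induction and (6) give (8).

For $\mathcal Q=\mathcal P$, the left side of (8) is at least $(\ell+1)(N-k)-N$. It follows that $n\le(1+1/\ell)k+n_0$, contrary to (5). ∎

### 3.3 Theorem 2

We work with $z=\Phi x$. Let
$$\mathcal M=\Phi\,\chi^N(k),\qquad\operatorname{res}(z)=\|B_nz-y\|.$$

#### 3.3.1 Halving the uncertainty

Lemma 11 says that every subgraph of the expander has few large singular values. It is a version of the local-to-global correlation argument of Barak, Raghavendra and Steurer [4]. We use it with subspace enumeration, as in [2].

**Lemma 11.** *Let $M$ be a rational matrix with $0\le M\le W$ entrywise and entries in $\Delta^{-1}\mathbb Z$. In polynomial time one can compute a set of vectors, of size bounded in terms of $\epsilon$, which contains a point within $\omega\sqrt m$ of $Mf$ for every $f\in\{0,1\}^m$.*

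*Proof.* Let $s_r$ be the $r$th singular value of $M$. Let $a_u,a'_v\in\mathbb R^r$ be the rows of the matrices of its top $r$ left and right singular vectors. Put $Q_u=a_ua_u^T/\|a_u\|$, with $Q_u=0$ if $a_u=0$, and define $Q'_v$ likewise. By Cauchy–Schwarz,
$$rs_r\le\sum_{u,v}W_{uv}|\langle a_u,a'_v\rangle|\le\Big(\sum_{u,v}W_{uv}\|a_u\|\|a'_v\|\Big)^{1/2}\Big(\sum_{u,v}W_{uv}\langle Q_u,Q'_v\rangle\Big)^{1/2}.$$
The first sum on the right is at most $r$, because $\|W\|=1$ and $\sum_u\|a_u\|^2=\sum_v\|a'_v\|^2=r$.

The matrix $\sum_uQ_u$ is positive semidefinite with trace at most $\sqrt{mr}$. Its norm is at most $\sqrt m$, since for unit $\xi$ its quadratic form is at most $\sum_u|\langle a_u,\xi\rangle|\le\sqrt m$. Thus $\|\sum_uQ_u\|_F^2\le m\sqrt r$, and the same holds for $\sum_vQ'_v$. Since $\sum_u\|Q_u\|_F^2=\sum_v\|Q'_v\|_F^2=r$, inequality (4) bounds the second sum by $\lambda r+\sqrt r$. We conclude that
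$$s_r^2\le\lambda+r^{-1/2}.$$

For $r=\lceil(32/\omega^2)^2\rceil$ this gives $s_r\le\omega/4$. Compute $M'$ of rank at most $r$ with $\|M-M'\|\le\omega/2$. Return an $(\omega\sqrt m/2)$-net of the ball of radius $2\sqrt m$ in the range of $M'$. ∎

**Proposition 12.** *Given $y$, a point $z^0\in\mathbb R^N$ and $R>0$, one can compute in polynomial time a nonempty list of points, of size bounded in terms of $\epsilon$, with the following property. Every $z\in\mathcal M$ satisfying*
$$\|z-z^0\|\le R,\qquad\operatorname{res}(z)\le\theta R/4$$
*is within $R/2$ of a point of the list.*

*Proof.* Since $\mathcal M$ is a cone, we may rescale so that $R=\sqrt m$. Fix such a $z=\Phi x$ for the analysis; the computation does not depend on it. Put
$$w=z-z^0,\qquad y'=y-B_nz^0,\qquad\nu=C_0K\theta=(256\,TC_0^2)^{-1}.$$
Then
$$\|w\|\le\sqrt m,\qquad\|B^0_nw-y'\|\le\theta\sqrt m.\tag{9}$$

**Part 1: labels at right vertices.** For each block $v$ and each $t\in\{1,\dots,T-1\}$, apply Lemma 8(ii) with $h=t\Delta$, all lists equal to $\{0\}$, and tolerance $K\theta^{-t}$. For $g$ take the first $t$ layers of $z^0_v$, with layer $t'$ divided by $\theta^{t'}$.

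Each resulting point $\xi$ defines a *label* of *level* $t$. This label *predicts* that $w_v$ agrees with $\Phi_0\xi-z^0_v$ in the layers after $t$, and it *erases* the first $t$ layers. Add one label of level $T$, which erases everything. Each block has at most $p_*$ labels, which we number $1,\dots,p_*$ with some numbers possibly unused.

We assign each block a *true label*. Let $s_v$ be the number of nonzeros of $x_v$, and let $t=\lceil s_v/\Delta\rceil+1$. If $\|w_v\|>K$ or $t\ge T$, the true label is the one of level $T$.

Otherwise $x_v$ belongs to the set to which Lemma 8 was applied at level $t$. So one of the points $\xi$ has $\|x_v-\xi\|\le C_0K\theta^{-t}$, and we take its label as the true label. The rows of $\Phi_0$ in later layers carry a factor at most $\theta^{t+1}$. Hence every prediction of the true label has error at most
$$\theta^{t+1}\cdot C_0K\theta^{-t}=\nu.\tag{10}$$
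This is the purpose of the grading.

Let $t_v$ be the level of the true label. At most $m/K^2\le m/T$ blocks have $\|w_v\|>K$, and all other blocks have $t_v\le s_v/\Delta+2$. Therefore
$$\frac1m\sum_vt_v\le\frac{k}{m\Delta}+3.\tag{11}$$

**Part 2: candidates at left vertices.** Put $h=\lfloor(n-n_0)/m\rfloor$. By (5), $h\ge k/m+5\Delta$. The matrix $B^0_n$ contains all the rows giving $H_hw^{(u)}$. Let $y'_u$ be the corresponding entries of $y'$.

Call $u$ *good* if
$$\|w^{(u)}\|\le K,\qquad\|H_hw^{(u)}-y'_u\|\le\nu,$$
and the true labels erase at most $h-\Delta$ of its coordinates.

By (9), each of the first two conditions fails for at most $m/K^2\le\eta m/8$ vertices. The number of erased coordinates at $u$ is $\Delta\sum_vW_{uv}t_v$. By (4), (11) and Chebyshev's inequality, this exceeds $k/m+4\Delta$ for at most $\lambda^2T^2m\le\eta m/4$ vertices. So all but at most $\eta m/2$ left vertices are good.

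For each coordinate $j$, let $L_j$ be the set of values predicted for it by all labels of its block. Then $|L_j|\le p_*$. At each $u$, apply Lemma 8(ii) with these lists, with $g=y'_u$ and with tolerance $\nu$. Discard the points of norm greater than $2K$, and call the remaining ones *candidates*. There are at most $\Lambda_*$ of them.

If $u$ is good, then $w^{(u)}\in\mathcal S_\nu$ by (10). Since $C_0\nu\le K$, some candidate lies within $C_0\nu$ of $w^{(u)}$.

**Part 3: selection.** A candidate at $u$ and a label at $v$ are *compatible* on an edge joining $u$ and $v$ if they differ by at most $2C_0\nu$ in every coordinate of that edge which the label predicts. The *score* of a candidate is the fraction of the edges at $u$ on which it is compatible with the true label. At a good vertex, the candidate just found has score one.

Conversely, suppose that $u$ is good and that a candidate $\xi$ has score at least $1-1/T$. The incompatible edges carry at most $\Delta$ coordinates, and at most $h-\Delta$ coordinates are erased. In every other coordinate, $\xi$ and $w^{(u)}$ differ by at most $3C_0\nu$. Also $\|H_h(\xi-w^{(u)})\|_\infty\le2\nu$. By Lemma 8(i),
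$$\|\xi-w^{(u)}\|\le3C_0^2\nu.\tag{12}$$

The scores depend on the unknown true labels, but we can enumerate approximations to them. For $i\le\Lambda_*$ and $\mu\le p_*$, let $M_{i,\mu}(u,v)$ be $1/\Delta$ times the number of edges between $u$ and $v$ on which candidate $i$ and label $\mu$ both exist and are compatible. These matrices are known, and $0\le M_{i,\mu}\le W$. If $f_\mu$ is the indicator of the blocks with true label $\mu$, then the vector of scores of the $i$th candidates is
$$\sum_\mu M_{i,\mu}f_\mu.$$

Apply Lemma 11 to each $M_{i,\mu}$, and try every way of choosing one vector from each of the resulting sets. The number of trials is bounded in terms of $\epsilon$. In each trial, estimate the scores by summing the chosen vectors over $\mu$. Let $\tilde w^{(u)}$ be a candidate with the highest estimated score, or zero if $u$ has no candidates. This defines a vector $\tilde w\in\mathbb R^N$.

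In some trial, every score vector is estimated to within $p_*\omega\sqrt m$. In that trial, all the scores at $u$ are accurate to $1/(2T)$, except for at most
$$4\Lambda_*T^2p_*^2\omega^2m=\eta m/4$$
vertices $u$. At a good vertex outside this set, the selected candidate has score at least $1-1/T$, so (12) holds. The remaining vertices number fewer than $\eta m$. Since $\|\tilde w\|\le2K\sqrt m$, we obtain
$$w-\tilde w=s+d,\qquad s\in\chi^N(\lfloor\eta N\rfloor),\quad\|s\|\le3K\sqrt m,\quad\|d\|\le3C_0^2\nu\sqrt m.\tag{13}$$

**Part 4: removing the sparse error.** Let $y'_F$ be the first $n_0$ entries of $y'$, and put $\tilde F=\sqrt T\,F$. In the trial just described, (9) and (13) give
$$g:=\sqrt T\,(y'_F-F\tilde w)=\tilde Fs+e,\qquad\|e\|\le10\sqrt T\,C_0^2\nu\sqrt m\le\tfrac{10}{256}\sqrt m.$$

In every trial, run iterative hard thresholding [6] from $s^0=0$. That is, let $s^{i+1}$ keep the $\lfloor\eta N\rfloor$ largest entries in modulus of $s^i+\tilde F^T(g-\tilde Fs^i)$. Comparing this best approximation with $s$ gives
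$$\|s^{i+1}-s\|^2\le2\big\langle s^{i+1}-s,\ (I-\tilde F^T\tilde F)(s^i-s)+\tilde F^Te\big\rangle.$$
The RIC bounds on $\tilde F$ then imply $\|s^{i+1}-s\|\le\frac12\|s^i-s\|+3\|e\|$.

After $\lceil\log_2(12K)\rceil$ iterations, the iterate $\hat s$ satisfies $\|\hat s-s\|\le\sqrt m/4+6\|e\|$. Add $z^0+\tilde w+\hat s$ to the list. In the successful trial, its distance from $z$ is at most
$$\|\hat s-s\|+\|d\|\le\Big(\frac14+\frac{60}{256}+\frac{3}{256}\Big)\sqrt m<\frac R2.\qquad∎$$

#### 3.3.2 The decoder

Repeated use of Proposition 12 would make the list grow exponentially. Two further operations prevent this. Let $c\le1$ be a constant for which both parts of Theorem 1 hold. Since $\|\Phi\|\le1$, they also hold for $B_n$ acting on $\mathcal M$.

**Projection.** A nearest point of $\mathcal M$ to a given vector can be found in $O(N^2)$ operations. In each block, solve the least squares problem for each of the $2^b$ supports. Then distribute the $k$ nonzeros among the blocks by dynamic programming. Projection at most doubles the distance to any point of $\mathcal M$.

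**Pruning.** Given a nonempty finite list $\mathcal L\subset\mathcal M$, keep a member $z$ with the smallest residual. Remove it, together with every $z'$ satisfying $\|z'-z\|\le(2/c)\operatorname{res}(z')$. Repeat until nothing is left, and call the set of kept points $\operatorname{prune}(\mathcal L)$.

Any two kept points satisfy
$$c\|z-z'\|>2\max\{\operatorname{res}(z),\operatorname{res}(z')\}\ge\|B_n(z-z')\|.$$
By Theorem 1(b), at most $\ell$ points are kept. The residual is $5$-Lipschitz, so with $C_1=11/c$ we have, for every $z$,
$$\operatorname{dist}(z,\operatorname{prune}(\mathcal L))\le C_1\big(\operatorname{dist}(z,\mathcal L)+\operatorname{res}(z)\big).\tag{14}$$

*Proof of Theorem 2.* If $y=0$, return zero; Theorem 1(a) gives (1). Otherwise choose an integer $J$ with $2^J\ge6C_1$, and put
$$C_2=\max\{2^{J+2}/\theta,\ 2/c\},\qquad\sigma_i=2^{-i}\|y\|,\qquad R_i=C_2\sigma_i.$$
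For $i=0,\dots,P$ we construct lists $\mathcal L_i\subset\mathcal M$, each of at most $\ell$ points, such that
$$z\in\mathcal M\ \text{ and }\ \operatorname{res}(z)\le\sigma_i\quad\Longrightarrow\quad\operatorname{dist}(z,\mathcal L_i)\le R_i.\tag{15}$$
By Theorem 1(a), every $z\in\mathcal M$ satisfies
$$\|z\|\le(\operatorname{res}(z)+\|y\|)/c,\tag{16}$$
so we may take $\mathcal L_0=\{0\}$.

Given $\mathcal L_i$, apply Proposition 12 with radius $R_i$ to each of its points. Apply it again with radius $R_i/2$ to each point obtained, and continue for $J$ rounds in all. Its residual hypothesis holds in every round, because $\sigma_i\le\theta\,2^{-J}R_i/4$. We obtain a bounded number of points, and each $z$ as in (15) is within $2^{-J}R_i$ of one of them.

Project these points onto $\mathcal M$ and prune the result to obtain $\mathcal L_{i+1}$. By (14), each such $z$ has
$$\operatorname{dist}(z,\mathcal L_{i+1})\le C_1\big(2\cdot2^{-J}R_i+\sigma_i\big)\le3C_12^{-J}R_i\le R_{i+1}.$$
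This proves (15) for $i+1$.

Now let $\mathcal L=\mathcal L_0\cup\dots\cup\mathcal L_P$, and take any $z\in\mathcal M$. If $\operatorname{res}(z)>\|y\|$, then (16) gives $\operatorname{dist}(z,\mathcal L)\le C_2\operatorname{res}(z)$. Otherwise, apply (15) with the largest $i\le P$ for which $\operatorname{res}(z)\le\sigma_i$. In both cases,
$$\operatorname{dist}(z,\mathcal L)\le C_2\big(2\operatorname{res}(z)+2^{-P}\|y\|\big).$$

The decoder returns $\Phi^{-1}\operatorname{prune}(\mathcal L)$, which consists of at most $\ell$ vectors of $\chi^N(k)$. Inequality (14) and the bound $\|\Phi^{-1}\|=1/\phi$ give (1).

Each of the $P$ stages makes a bounded number of calls to Proposition 12 and to the projection. The last pruning makes at most $\ell$ passes through a list of $O(P)$ points. All exhaustive searches have size bounded in terms of $\epsilon$, so the running time is $C(\epsilon)PN^{O(1)}$. ∎
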